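# Local Estimators with Gaussian Functional Data: the Exact Uniform Error over Smooth Curves at Every Hölder Order

Claude

*Autonomous unpublished manuscript*

We estimate the generalized regression function of a scalar response on a functional covariate, uniformly on a set $S$ of curves. Suppose that the covariate is Gaussian in a Hilbert space with polynomially decaying eigenvalues, that the errors are sub-exponential, and that the curves in $S$ are smoother than the sample paths. For every Hölder order $b>0$ we construct a local estimator whose uniform error is almost completely at most $(\kappa_b+o(1))L\rho_n^b$. Here $L$ is the Hölder constant, $\rho_n$ is the radius at which the smallest small ball probability on $S$ reaches $1/n$, and $\kappa_b$ solves a one-dimensional extremal problem. Under normal errors no estimator has a smaller constant. The estimator depends only on $b$ and the data. It keeps the optimal rate on sets as rough as the sample paths. In a general semi-metric space, we also remove the entropy from the rate of Leulmi and Messaci by computing their estimator on a net.

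*Keywords:* locally modelled regression, functional data, uniform almost complete convergence, exact minimax constant, perfect B-spline.

## 1. Introduction and preliminaries

Nonparametric regression on a curve has been an active subject since the monograph [1]. A local linear estimator was proposed in [2]. Leulmi and Messaci [3] extended it to $m_\varphi(x)=E(\varphi(Y)\mid X=x)$, and their main result, obtained by the covering method of [4], reads

$$\sup_{x\in S}|\widehat m_\varphi(x)-m_\varphi(x)|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\psi_S(\ln n/n)}{n\Phi(h)}}\right).\tag{1}$$

Here $h$ is the bandwidth, $\Phi$ is the small ball probability, $\psi_S$ is the Kolmogorov entropy of $S$, and $b$ is the exponent in the condition $|m_\varphi(u)-m_\varphi(x)|\le Cd^b(u,x)$. In a normed space, this condition with $b>1$ forces the derivative to vanish on $S$. So (1) gains nothing from differentiability, and it says nothing about optimality.

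Later work treats nearest neighbour bandwidths [5], conditional distributions [6] and mixing data [7]. The recent uniform bound of [7] uses the same smoothness condition and requires $\psi_S(\ln n/n)$ to be of order $\ln n$. Higher smoothness has been exploited at a fixed point of a Hilbert space, by local linear fits in [8, 9] and by local polynomials in [10]. Those bounds contain regularization or projection terms, and in [10] the bias is multiplied by a power of the truncation dimension. Lower bounds on rates are given in [11, 12]. For a real covariate, exact sup-norm constants are known and come from optimal recovery [13]. We know of no published analogue, valid at every order, for a functional covariate.

Our main results, Theorems 3 and 4, provide one. Let $X$ be Gaussian with polynomially decaying eigenvalues, and let $S$ be smoother than the sample paths. Under normal errors, the best uniform error over a Hölder ball of any order $b>0$ is then asymptotic to $\kappa_bL\rho_n^b$. It is attained almost completely, without knowing $L$ or the mean and covariance of $X$. Every bandwidth allowed in (1) satisfies $h\ge\rho_n$ for large $n$. Thus the stochastic term of (1) disappears, the term $h^b$ holds for all Hölder orders, and its best constant is identified. This requires a new estimator, which for $1<b\le2$ is a local linear fit with one correction term.

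Section 2 studies a local linear estimator with a Hilbert-valued regressor at a fixed point. Section 3 first deduces an improvement of (1) in an arbitrary semi-metric space, then gives the main results. Section 4 applies them to Brownian curves. The longer proofs are in the Appendix.

Throughout, $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space, and $\varphi$ is a known Borel function. With $B(x,h)$ the closed ball, we set

$$\Phi_x(h)=P(X\in B(x,h)),\qquad \Phi(h)=\inf_{x\in S}\Phi_x(h),\qquad \rho_n=\inf\{h:\Phi(h)\ge1/n\}.$$

We write $Z_n=O_{a.co.}(a_n)$ if $\sum_nP(|Z_n|>Ca_n)<\infty$ for some $C$. The letters $c,C$ denote positive constants, independent of $n$ and $x$, which may change from line to line.

## 2. The estimation and the pointwise convergence

### 2.1. The model

Let $\mathbb H$ be a separable Hilbert space and let $\beta:\mathcal F^2\to\mathbb H$ be known. Put $\beta_i=\beta(X_i,x)$. Given weights $p_i\ge0$ with sum one and $\lambda\ge0$, define $\widehat m_\varphi(x)$ as the intercept in

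$$\min_{a_0\in\mathbb R,\ g\in\mathbb H}\ \sum_{i=1}^np_i\big(\varphi(Y_i)-a_0-\langle g,\beta_i\rangle\big)^2+\lambda\|g\|^2.\tag{2}$$

Until Section 3.2, $p_i$ is proportional to $K_i=K(d(X_i,x)/h)$, where $h\le1$, $0\le K\le1$, and $K$ vanishes outside $[0,1]$. An undefined estimator is set to zero. The estimator of [2, 3] is the case $\mathbb H=\mathbb R$, $\lambda=0$. Regularized versions appear in [8, 10].

### 2.2. The pointwise convergence

Write $E_xG=E[K_1G(X_1)]/EK_1$. We use the following conditions, for $x\in S$.

- **(H1)** $EK_1\ge c\Phi(h)>0$.
- **(H2)** $\|\beta(u,x)\|\le Cd(u,x)$.
- **(H3)** For some $g_x$ with $\|g_x\|\le C$, we have $|m_\varphi(u)-m_\varphi(x)-\langle g_x,\beta(u,x)\rangle|\le Cd^b(u,x)$ on $B(x,2h)$.
- **(H4)** $E_x(1-\langle\theta,\beta(\cdot,x)\rangle)^2\ge c$ for every $\theta\in\mathbb H$.
- **(H5)** $E[\exp(c|\varphi(Y)-m_\varphi(X)|)\mid X]\le2$.

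The hypotheses (U1)–(U7) of [3] imply these conditions with $g_x=0$. Only (H4) needs comment. Their (U3) and (U6) give $E[\beta_1^2\mid X_1\in B(x,h)]\ge ch^2$ and $E[\beta_1\mid X_1\in B(x,h)]=o(h)$. Since their kernel is positive and continuous on $[0,1]$, we get both (H4) and $E_x\beta^2\ge ch^2$.

**Theorem 1.** *Assume (H1)–(H5). There are $c,C$ such that, if $1\le\ell\le cn\Phi(h)$ and $\lambda=h^2\ell/(n\Phi(h))$, then for every $x\in S$*

$$P\left(|\widehat m_\varphi(x)-m_\varphi(x)|>Ch^b+C\sqrt{\ell/(n\Phi(h))}\right)\le Ce^{-\ell}.$$

*If $\mathbb H=\mathbb R$ and $E_x\beta^2\ge ch^2$, the same holds with $\lambda=0$.*

The dimension of $\mathbb H$ does not enter the bound. The proof compares the empirical weights with ideal balancing weights, an idea used in [14].

## 3. The uniform almost-complete convergence

### 3.1. The estimator $\widehat m_\varphi$

Let $T$ be a maximal subset of $S$ whose points are more than $\delta$ apart, and let $z(x)$ be a point of $T$ nearest to $x$. Choose $\lambda$ as in Theorem 1, with $\ell=\ln|T|+2\ln n$.

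**Theorem 2.** *Assume (H1)–(H5).*

*(i) If $g_x\equiv0$, $\delta=2h$ and $\ln n=o(n\Phi(h))$, then*

$$\sup_{x\in S}|\widehat m_\varphi(z(x))-m_\varphi(x)|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\ln n}{n\Phi(h)}}\right).$$

*(ii) For general $g_x$, $b\ge1$ and $\delta=2h^b$, the same holds with $\ln n$ replaced by $\psi_S(h^b)+\ln n$, both in the bandwidth condition and in the bound.*

*Proof.* The balls $B(z,\delta/2)$, $z\in T$, are disjoint, so $|T|\le1/\Phi(h)\le n$ in case (i). In case (ii), an open ball of radius $h^b$ contains at most one point of $T$, so $\ln|T|\le\psi_S(h^b)$. In both cases (H2) and (H3) give $|m_\varphi(x)-m_\varphi(z(x))|\le Ch^b$. Apply Theorem 1 at each point of $T$. The total failure probability is $O(n^{-2})$. ∎

Part (i) covers the whole setting of [3], with their estimator computed on $T$, and needs no entropy condition. Its rate is never worse than (1), because the summability condition in their (U5) forces $\psi_S(\ln n/n)\ge c\ln n$.

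### 3.2. An exactly optimal estimator

From now on $\mathcal F$ is a separable Hilbert space. Write $b=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Using the operator norm of multilinear forms, set

$$[f]_b=\sup_{u\ne u'}\frac{\|D^kf(u)-D^kf(u')\|}{\|u-u'\|^\alpha}.$$

Fix $L,L_0>0$. Let $\mathcal C(b,L)$ be the class of $f\in C^k(\mathcal F)$ with $[f]_b\le L$ and $\sup_u\|D^jf(u)\|\le L_0$ for $0\le j\le k$. Our constant is

$$\kappa_b=\sup\{F(0):F\in C^k(\mathbb R),\ [F]_b\le1,\ F=0\text{ outside }[-1,1]\}.$$

**Lemma 1.** *There are numbers $\omega_0=1,\omega_1,\dots,\omega_k$, depending only on $b$, such that every even $F\in C^k(\mathbb R)$ satisfies*

$$\Big|F(0)-\sum_{j=0}^k\omega_jF^{(j)}(1)\Big|\le\kappa_b[F]_b.\tag{3}$$

*For $b\le1$, $\kappa_b=1$. For $1<b\le2$, put $\vartheta=(1+2^{1/\alpha-1})^{-1}$; then $\kappa_b=\vartheta^\alpha/b$ and one may take $\omega_1=-\vartheta$. For integer $b$,*

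$$\kappa_b=\frac1{b!}\Big(1+2\sum_{1\le j\le b/2}(-1)^j\cos^b\frac{j\pi}{b+1}\Big).$$

Inequality (3) is an instance of the duality of optimal recovery [15]. For integer $b$, the extremal function is the perfect B-spline of Louboutin and Schoenberg [16].

**The kernel.** Set

$$N=\lceil\exp\sqrt{\ln n}\,\rceil,\qquad\lambda=\exp(-(\ln n)^{1/4}),\qquad K_{x,r,t}(u)=\exp\Big(-\frac{(\|u-x\|^2-r^2)_+}{2t}\Big).$$

Let $r$ be the distance from $x$ to its $N$th nearest neighbour in the sample. Let $t$ be the smallest number in $[\sqrt\lambda,\infty)$ with $\sum_iK_{x,r,t}(X_i)\ge N^2$. A similar calibration is used for neighbourhood graphs in [17]. Take $p_i$ proportional to $K_{x,r,t}(X_i)$, and put

$$\bar X=\sum_ip_iX_i,\qquad\widehat\Sigma=\sum_ip_i(X_i-\bar X)\otimes(X_i-\bar X).$$

**The estimator.** For $y,v\in\mathcal F$ and a positive trace class operator $\Sigma$, write $R=(\Sigma+\lambda I)^{-1}$ and $A=\Sigma R$. Define

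$$\Lambda_{\tau,s}=\det(I+sA)^{-1}\exp\Big(\tfrac12\big\langle R(I+sA)^{-2}(sy-\tau v),\ (2I+sA)y+\tau Av\big\rangle\Big),$$

$$w(y;v,\Sigma)=\sum_{i+j\le k}\frac{\omega_j}{i!}\,\partial_\tau^i\partial_s^j\Lambda_{\tau,s}\Big|_{\tau=s=0}.$$

Our estimator is

$$\widetilde m_\varphi(x)=\sum_{i=1}^np_i\,w(X_i-\bar X;\ \bar X-x,\ \widehat\Sigma)\,\varphi(Y_i).$$

For $b\le1$ it is a kernel estimator. For $1<b\le2$,

$$w=1-\langle Rv,y\rangle-\vartheta(\langle Ry,y\rangle-\operatorname{tr}A).$$

So $\widetilde m_\varphi$ is then the estimator (2) with $\beta(u,x)=u-x$, minus $\vartheta$ times the weighted covariance of the responses and the leverages. In general, $w$ uses Gaussian integration by parts to measure the effect of shifting and dilating the local sample, and then extrapolates to the point $x$ and to zero dispersion. Extrapolation in a dispersion parameter is also the idea behind [18].

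We consider the following assumptions.

- **(G1)** $X$ is Gaussian with mean $\mu$. Its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\gamma_j\asymp j^{-1-2a}$, for some $a>0$.
- **(G2)** $\sup_{x\in S}\sum_{j\ge J}\langle x-\mu,e_j\rangle^2\le CJ^{-2a}$ for all $J\ge1$.
- **(G3)** The supremum in (G2) is $o(J^{-2a})$ as $J\to\infty$.

Condition (G2) says that $S$ is no rougher than the sample paths, and (G3) says that it is smoother.

**Theorem 3.** *Let $b>0$. Assume (G1), (G2), (H5) and $m_\varphi\in\mathcal C(b,L)$.*

*(i) We have $\rho_n\asymp(\ln n)^{-a}$ and*

$$\sup_{x\in S}|\widetilde m_\varphi(x)-m_\varphi(x)|=O_{a.co.}(\rho_n^b).$$

*(ii) If (G3) also holds, then for every $\varepsilon>0$*

$$\sup_{m_\varphi\in\mathcal C(b,L)}P\Big(\sup_{x\in S}|\widetilde m_\varphi(x)-m_\varphi(x)|>(\kappa_b+\varepsilon)L\rho_n^b\Big)=O(n^{-2}).$$

For the converse, let $\varphi(y)=y$ and $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and centred normal with a fixed positive variance. Define

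$$\mathcal R_n(\kappa)=\inf_{\check m}\sup_{m\in\mathcal C(b,L)}P\Big(\sup_{x\in S}|\check m(x)-m(x)|\ge\kappa L\rho_n^b\Big).$$

The infimum is over all estimators, including those which use the law of $X$.

**Theorem 4.** *(i) For any law of $X$ and any $S$ with $0<\rho_n\to0$, we have $\liminf_n\mathcal R_n(\kappa)\ge1/2$ for every $\kappa<\kappa_b$.*

*(ii) Suppose that $b>1$, that (G1) and (G2) hold, and that (G3) fails. Then $\limsup_n\mathcal R_n(\kappa)\ge1/2$ for some $\kappa>\kappa_b$.*

Hence both the rate in Theorem 3(i) and the constant in Theorem 3(ii) are optimal. For $b>1$, under (G1) and (G2), the constant $\kappa_b$ is attainable if and only if (G3) holds. We do not determine the best constant when (G3) fails.

To prove Theorem 3, we compare the weighted sample with the law

$$\nu_{x,t}(du)=Z_x(t)^{-1}e^{-\|u-x\|^2/2t}P_X(du).$$

Put $y_j=\langle x-\mu,e_j\rangle$. Completing the square in each coordinate shows that $\nu_{x,t}$ is the law of $x+v+U$, with $U\sim N(0,\Sigma)$ and

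$$v=-\sum_j\frac{ty_j}{\gamma_j+t}e_j,\qquad\Sigma e_j=\frac{t\gamma_j}{\gamma_j+t}e_j.\tag{4}$$

It also gives

$$-2\ln Z_x(t)=\sum_j\ln\Big(1+\frac{\gamma_j}t\Big)+Q_x(t),\qquad Q_x(t)=\sum_j\frac{y_j^2}{\gamma_j+t}.\tag{5}$$

Formula (5) shows that, under (G1), hypothesis (U1) of [3] on a set containing $\mu$ implies (G2) and (G3). Indeed, (U1) gives $\Phi_x\ge c\Phi_\mu$, hence $Z_x\ge cZ_\mu$. Letting $t\to0$, we get $\sum_jy_j^2/\gamma_j\le C$.

The next three lemmas hold under the assumptions of Theorem 3, uniformly over $\mathcal C(b,L)$.

**Lemma 2.** *Let $J_t=t^{-1/(1+2a)}$. Uniformly in $x\in S\cup\{\mu\}$, as $t\to0$ and $h\to0$,*

$$-\ln Z_x(t)\asymp J_t,\quad\operatorname{tr}\Sigma\asymp J_t^{-2a},\quad\|v\|^2=O(J_t^{-2a}),\quad-\ln\Phi_x(h)\asymp h^{-1/a}.$$

*Under (G3), $\|v\|^2=o(J_t^{-2a})$.*

**Lemma 3.** *With probability $1-O(n^{-2})$, for every $x\in S$ there are $x'\in S$ and $t'\in[\sqrt\lambda,C(\ln n)^{-1-2a}]$ such that $\|x-x'\|\le\lambda$ and the quantities $v,\Sigma,U$ of $\nu_{x',t'}$ satisfy*

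$$E\|v+U\|\le\big(1+C(\ln n)^{-1/4}\big)\rho_n,$$

$$\big|\widetilde m_\varphi(x)-E[w(U;v,\Sigma)m_\varphi(x'+v+U)]\big|\le\lambda.$$

**Lemma 4.** *For $x\in S$, $t\ge\sqrt\lambda$ and $f\in\mathcal C(b,L)$,*

$$\big|E[w(U;v,\Sigma)f(x+v+U)]-f(x)\big|\le\kappa_bL\,E\|U\|^b+L\sum_{j=0}^k|\omega_j|\,\|v\|^{b-j}E\|U\|^j+C\lambda^c.$$

*Proof of Theorem 3.* Lemma 2 gives the order of $\rho_n$. Work on the event of Lemma 3. By symmetry and convexity, both $\|v\|$ and $E\|U\|$ are at most $E\|v+U\|$. Since $\|\Sigma\|\le t'=o(\rho_n^2)$, Gaussian concentration gives $E\|U\|^p\le(1+o(1))\rho_n^p$ for each fixed $p$. Also $|m_\varphi(x)-m_\varphi(x')|\le C\lambda^c=o(\rho_n^b)$.

Lemma 4 at $x'$ therefore bounds the error by $(\kappa_b+\sum_j|\omega_j|+o(1))L\rho_n^b$, which proves (i). Under (G3), Lemma 2 gives $\|v\|=o(\rho_n)$. As $b-j\ge\alpha>0$, the sum in Lemma 4 is then $o(\rho_n^b)$, which proves (ii). ∎

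The lower bound has the same constant because the one-dimensional extremal functions extend to $\mathcal F$ without loss.

**Lemma 5.** *Let $F\in C^\infty(\mathbb R)$ be even and let $f(u)=F(\|u\|)$. Then $\|D^lf\|\le\sup|F^{(l)}|$ for all $l\ge0$, and $[f]_b\le[F]_b$ for all $b>0$.*

## 4. An application to Brownian curves

Let $X$ be Brownian motion in $L^2[0,1]$. Then $e_j(s)=\sqrt2\sin((j-\frac12)\pi s)$, $\gamma_j=((j-\frac12)\pi)^{-2}$ and $a=1/2$. Let $S$ be a Hölder ball of exponent $\varsigma\in(1/2,1]$ in the space of curves vanishing at zero. Reflect these curves to periodic functions. Jackson's theorem then gives $\sum_{j\ge J}y_j^2=O(J^{-2\varsigma})$, so (G2) and (G3) hold.

To compute $\rho_n$, truncate $x\in S$ at $J=\lceil h^{-2}\rceil$. The remainder has norm $o(h)$. By (6) below, the truncated curve has squared Cameron–Martin norm $o(h^{-2})$. The Cameron–Martin formula and Anderson's inequality give

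$$e^{-o(h^{-2})}\Phi_0((1-o(1))h)\le\Phi_x(h)\le\Phi_0(h).$$

Since $-\ln\Phi_0(h)\sim1/(8h^2)$ (see [19]), we get $\rho_n^2\sim1/(8\ln n)$. The optimal uniform error, in the sense of Theorems 3 and 4, is thus

$$(1+o(1))\,\kappa_bL\,(8\ln n)^{-b/2}.$$

| $b$ | $1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\kappa_b$ | $1$ | $2/(3\sqrt3)$ | $1/4$ | $(2-\sqrt2)/12$ | $(8-3\sqrt5)/192$ |

The bound (1) does not apply to this set. Indeed $\psi_S(\varepsilon)\ge c/\varepsilon$, whereas (U5) of [3] requires $\psi_S(\ln n/n)<n\Phi(h)/\ln n$. On smaller sets, (1) gives at best $(\ln n)^{-1/2}$ when the derivative of $m_\varphi$ does not vanish.

By the strong law of large numbers, $\sup_JJ\sum_{j\ge J}\langle X,e_j\rangle^2$ is finite almost surely. So Theorem 3(i) also gives the optimal rate $(\ln n)^{-b/2}$ on sets of probability arbitrarily close to one. All these statements are asymptotic, and $N$ and $\lambda$ were not tuned for moderate samples.

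## 5. Appendix

We use Bernstein's inequality in Hilbert space [20]: if the $V_i$ are i.i.d. with $\|V_i\|\le M$, then with probability at least $1-2e^{-\ell}$,

$$\Big\|\sum_{i\le n}(V_i-EV_i)\Big\|\le C\big(\sqrt{n\ell E\|V_1\|^2}+M\ell\big).$$

We also use Fernique's theorem, the log-concavity of Gaussian measures, and Gaussian concentration [21]. The last states that, if the covariance has norm at most $t$, a 1-Lipschitz function exceeds its mean by $z$ with probability at most $e^{-z^2/2t}$.

**Proof of Theorem 1.** Put $\varepsilon^2=\ell/(n\Phi(h))$, so that $\lambda=h^2\varepsilon^2$ and $nEK_1\ge c\ell/\varepsilon^2$. In the $L^2$ space of $E_x$, let $\pi$ be the projection of the constant $1$ on the orthogonal complement of $\{\langle\theta,\beta\rangle:\theta\in\mathbb H\}$. By (H4),

$$E_x\pi=E_x\pi^2\in[c,1],\qquad E_x[\pi\beta]=0.$$

The truncation $\bar\pi=\pi1_{\{|\pi|\le1/\varepsilon\}}$ satisfies $E_x|\pi-\bar\pi|\le\varepsilon$ and $E_x\bar\pi^4\le\varepsilon^{-2}$. Apply Bernstein's inequality to $K_iG(X_i)$ for $G=1,\ \bar\pi,\ \bar\pi\beta/h,\ \bar\pi^2$. If $\varepsilon$ is small enough, then with probability at least $1-Ce^{-\ell}$,

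$$\max_ip_i\le\frac{C\varepsilon^2}\ell,\quad\sum p_i\bar\pi(X_i)\ge c,\quad\Big\|\sum p_i\bar\pi(X_i)\beta_i\Big\|\le C\sqrt\lambda,\quad\sum p_i\bar\pi^2(X_i)\le C.$$

Let $\mathcal E(\theta)=\sum p_i(1-\langle\theta,\beta_i\rangle)^2+\lambda\|\theta\|^2$. On this event, for every $\theta$,

$$c\le\sum p_i\bar\pi(X_i)(1-\langle\theta,\beta_i\rangle)+C\sqrt\lambda\|\theta\|\le C\mathcal E(\theta)^{1/2}.$$

So the minimum $\mathcal E_*=\mathcal E(\theta_*)$ lies in $[c,1]$, and $\|\theta_*\|\le\lambda^{-1/2}$. The normal equations give $\widehat m_\varphi(x)=\sum W_i\varphi(Y_i)$, where

$$W_i=p_i(1-\langle\theta_*,\beta_i\rangle)/\mathcal E_*,\qquad\sum W_i=1,\qquad\sum W_i\beta_i=\lambda\theta_*/\mathcal E_*.$$

Consequently

$$\sum|W_i|\le C,\quad\Big\|\sum W_i\beta_i\Big\|\le C\varepsilon,\quad\sum W_i^2\le C\varepsilon^2/\ell,\quad\max|W_i|\le C\varepsilon/\ell.$$

By (H3), the first two bounds give $|\sum W_im_\varphi(X_i)-m_\varphi(x)|\le C(h^b+\varepsilon)$. Now condition on the $X_i$. By (H5), the last two bounds and Bernstein's inequality for sub-exponential variables bound the noise term by $C\varepsilon$, with probability at least $1-2e^{-\ell}$.

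In the scalar case, we may also require $\sum p_i\beta_i^2\ge ch^2$. The unpenalized minimizer then satisfies $|\theta_*|\le C/h$. Hence the unpenalized minimum is at least $\mathcal E_*-C\varepsilon^2\ge c$, and the same bounds on the $W_i$ follow. ∎

**Proof of Lemma 1.** In the space of even functions with $[F]_b<\infty$, consider the subspace where $F^{(j)}(1)=0$ for all $j\le k$. There $[F1_{[-1,1]}]_b\le[F]_b$, so $|F(0)|\le\kappa_b[F]_b$. By the Hahn–Banach theorem, $F\mapsto F(0)$ has an extension from this subspace that obeys the same bound. The difference between $F(0)$ and this extension vanishes on the subspace, so it is a linear combination of the $F^{(j)}(1)$. This proves (3), and constant functions give $\omega_0=1$.

For $b\le1$, the function $(1-|s|^b)_+$ is extremal.

Let $1<b\le2$, and let $F$ be even with $[F]_b\le1$. Since $F'$ is odd, $|F'(s)|\le2^{\alpha-1}|s|^\alpha$. The identity

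$$F(1)-F(0)-\vartheta F'(1)=\int_0^{1-\vartheta}F'+\int_{1-\vartheta}^1(F'-F'(1))$$

bounds its left side in absolute value by

$$\int_0^1\min\{2^{\alpha-1}s^\alpha,(1-s)^\alpha\}\,ds=\vartheta^\alpha/b.$$

Equality holds for the compactly supported $F$ with $F'(s)=-\operatorname{sign}(s)\min\{2^{\alpha-1}|s|^\alpha,(1-|s|)_+^\alpha\}$. This derivative has Hölder constant at most one. For points of opposite signs, use $2^{\alpha-1}(r^\alpha+s^\alpha)\le(r+s)^\alpha$.

Let $b\ge2$ be an integer. The admissible derivatives $g=F^{(b)}$ are the functions on $[-1,1]$ bounded by one and orthogonal to the polynomials of degree less than $b$. Moreover,

$$(b-1)!\,F(0)=(-1)^b\int s_+^{b-1}g(s)\,ds.$$

Let $\mathsf U_b$ be the Chebyshev polynomial of the second kind, with zeros $\cos(j\pi/(b+1))$, $1\le j\le b$. It is classical that $\operatorname{sign}\mathsf U_b$ is admissible [16]. Let $P$, of degree less than $b$, interpolate $s_+^{b-1}$ at these zeros. The derivative of order $b-2$ of $s_+^{b-1}$ is convex, so its divided differences of order $b$ are nonnegative. Hence $(s_+^{b-1}-P)\mathsf U_b\ge0$, and every admissible $g$ satisfies

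$$\Big|\int s_+^{b-1}g\Big|\le\int_{-1}^1|s_+^{b-1}-P|=\int_0^1s^{b-1}\operatorname{sign}\mathsf U_b(s)\,ds.$$

Equality holds for $g=\pm\operatorname{sign}\mathsf U_b$. Integrating between consecutive zeros gives the formula. ∎

**Proof of Lemma 2.** Summation over dyadic blocks gives, uniformly in $x$,

$$\sum_{j<J}y_j^2/\gamma_j=O(J),\quad\text{and this sum is }o(J)\text{ under (G3).}\tag{6}$$

Split the series in (4) and (5) at $J_t$, noting that $tJ_t=J_t^{-2a}$. We obtain $\sum_j\ln(1+\gamma_j/t)\asymp J_t$, $\operatorname{tr}\Sigma\asymp tJ_t$ and $Q_x(t)=O(J_t)$, with $Q_x(t)=o(J_t)$ under (G3). Also $\|v\|^2\le tQ_x(t)$. Finally,

$$Z_x(t)-e^{-h^2/2t}\le\Phi_x(h)\le Z_x(t)e^{h^2/2t}.\tag{7}$$

Choose $t$ so that $h^2/(tJ_t)$ is a large constant for the lower bound, and a small constant for the upper bound. ∎

**Proof of Lemma 3.** Every fixed power of $\ln n$ is $o(1/\lambda)$, and every fixed power of $1/\lambda$ is $o(N)$. We take $n$ large.

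*Study of the weight $w$.* Let $M\ge1$. Consider two triples $(y,v,\Sigma)$ and $(y',v',\Sigma')$ whose vectors have norm at most $M$ and whose operators have trace at most $M^2$. Put

$$\Delta=\|y-y'\|+\|v-v'\|+\|\Sigma-\Sigma'\|_{HS}+|\operatorname{tr}(\Sigma-\Sigma')|.$$

The resolvent identity and $A=I-\lambda R$ give $\|R-R'\|\le\Delta/\lambda^2$ and $\|A-A'\|_{HS}\le\Delta/\lambda$. We also have $\|A\|\le1$ and $\operatorname{tr}A\le M^2/\lambda$. It follows that

$$|\operatorname{tr}A^l-\operatorname{tr}A'^l|\le3lM^2\Delta/\lambda^2\qquad(l\ge1),$$

where for $l=1$ we use $\lambda A=\Sigma-\Sigma A$.

Take complex $\tau,s$ of modulus at most $\lambda/(2M^2)$, extending the inner product bilinearly, and expand $\ln\det(I+sA)$ in powers of $s$. The preceding bounds give $|\ln\Lambda_{\tau,s}|\le C$ and $|\ln\Lambda_{\tau,s}-\ln\Lambda'_{\tau,s}|\le C\Delta/\lambda$. Cauchy's estimates yield

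$$|w|\le C(M^2/\lambda)^k,\qquad|w-w'|\le C(M^2/\lambda)^k\Delta/\lambda.\tag{8}$$

*Discretization.* Let $\mathcal G=\{\|X\|\le\ln n,\ |\varphi(Y)|\le\ln^2n\}$. Its complement has probability $O(n^{-10})$, so we may assume that all observations lie in $\mathcal G$. The selected parameters then satisfy $r\le2\ln n$ and $t\le\ln^2n$.

Put $\eta=\lambda^{2k+8}$. Take an $\eta$-net of $S$, contained in $S$, with at most $1/\Phi(\eta/2)$ points. Take grids of mesh $\eta$ in $[0,3\ln n]$ for $r$ and in $[\sqrt\lambda,\ln^2n]$ for $t$, each starting at its left end. Let $\ell$ be $2\ln n$ plus the logarithm of the number of triples $(x',r',t')$. By Lemma 2, $\ell\le\lambda^{-C}$.

For each triple write $K'=K_{x',r',t'}$ and $\nu=\nu_{x',t'}$. Extend $\nu$ to $(X,Y)$ by keeping the conditional law of $Y$. Consider the five functions

$$G=1,\quad X,\quad\|X\|^2,\quad X\otimes X,\quad w(X-x'-v;v,\Sigma)\varphi(Y).$$

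By (4) and (8), their norms (Hilbert–Schmidt for $X\otimes X$) are at most $\lambda^{-k-1}$ on $\mathcal G$, and $E_\nu\|G\|^2\le\lambda^{-2k-2}$. With probability $1-O(n^{-2})$, Bernstein's inequality at level $\ell$ holds for all the variables $K'1_{\mathcal G}G$ and $1_{B(x',r')}(X)$. We work on this event.

Fix $x\in S$, with selected parameters $r,t$. Choose a net point $x'$ within $\eta$ of $x$, and grid points $t'\in[t-\eta,t]$ and $r''\in[r+\eta,r+2\eta]$. The ball $B(x',r'')$ contains at least $N$ observations, so $n\Phi_{x'}(r'')\ge N/2$. In particular $r''>4\eta$, by Lemma 2. Set $r'=r''-4\eta$. The ball $B(x',r')$ contains fewer than $N$ observations, and

$$K_{x,r,t}(X_i)/K'(X_i)=1+O(\lambda^{2k+6})\quad\text{for all }i.\tag{9}$$

Therefore

$$n\Phi_{x'}(r')\le2N,\qquad nEK'\ge N^2/2,\qquad\text{and}\quad nEK'\le2N^2\ \text{ if }t>\sqrt\lambda.\tag{10}$$

*Study of the flat part of the kernel.* Let $K^*(u)=\exp((r'^2-\|u-x'\|^2)/2t')$. Then $K^*\ge K'$ and $d\nu=K^*dP_X/EK^*$. Put

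$$\Psi(z)=\Phi_{x'}\big(\sqrt{r'^2+2t'z}\,\big)\quad\text{for }z>-z_0,\qquad z_0=r'^2/2t'\le1/\lambda.$$

The function $\Phi_{x'}$ is nondecreasing and log-concave, so $\Psi$ is log-concave. Hence $\Psi(z)\le\Psi(0)e^{\xi z}$ for some $\xi$ and all $z$. By (10), $\Psi(0)\le4EK'/N$. Since $EK'=\int_0^\infty e^{-z}\Psi(z)\,dz$, this forces $\xi\ge1-4/N$. Thus

$$E(K^*-K')=\int_0^{z_0}e^z\Psi(-z)\,dz\le\Psi(0)z_0e^{4z_0/N}\le N^{-1/2}EK'.\tag{11}$$

*Comparison with $\nu$.* The function $\chi=1_{\mathcal G}K'/K^*$ takes values in $[0,1]$, and $E_\nu(1-\chi)\le2N^{-1/2}$ by (10) and (11). The Cauchy–Schwarz inequality gives

$$\Big\|\frac{E[K'1_{\mathcal G}G]}{E[K'1_{\mathcal G}]}-E_\nu G\Big\|\le C\lambda^{-k-1}N^{-1/4}.$$

By Bernstein's inequality and (10), the empirical version of this ratio differs from it by at most $C\lambda^{-k-1}\sqrt\ell/N$. Together with (9), this gives

$$\Big\|\sum_ip_iG(X_i,Y_i)-E_\nu G\Big\|\le C\lambda^{k+5}$$

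for all five functions. Hence the triples $(X_i-\bar X,\bar X-x,\widehat\Sigma)$ and $(X_i-x'-v,v,\Sigma)$ satisfy $\Delta\le C\lambda^{k+5}\ln n$. Applying (8) with $M=2\ln n$, and then the last display with the fifth function, proves the bound on $\widetilde m_\varphi(x)$.

*Study of the radius.* If $t=\sqrt\lambda$, then $t'=\sqrt\lambda$ and Lemma 2 gives $E\|v+U\|=o(\rho_n)$.

Otherwise $Z_{x'}(t')\le EK'\le2N^2/n$. As $Z_{x'}$ is increasing, Lemma 2 gives $t'\le C(\ln n)^{-1-2a}$. The ball with centre $x'$ and radius $\min(\rho_n,r'')$ has probability at least $1/n$, and $K^*\ge1/2$ on it. By (10) and (11), $EK^*\le3N^2/n$. So $\nu(B(x',\rho_n))\ge1/(6N^2)$, and Gaussian concentration yields

$$E\|v+U\|\le\rho_n+\sqrt{2t'\ln(6N^2)}\le\big(1+C(\ln n)^{-1/4}\big)\rho_n.\qquad∎$$

**Proof of Lemma 4.** Put $V=x+v+U$. For small real $\tau,s$, with $\Lambda_{\tau,s}$ evaluated at $y=U$, we have

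$$E[\Lambda_{\tau,s}f(V)]=Ef(V-\tau Av+sAU).$$

Indeed, in each coordinate $e_j$, the corresponding factor of $\Lambda_{\tau,s}$ is the density of $(I+sA)U-\tau Av$ divided by that of $U$. This proves the identity when finitely many coordinates are transformed. By Fernique's theorem, the partial products have a common integrable bound on a complex neighbourhood of zero. We may therefore pass to the limit and differentiate under the expectation, which gives

$$E[wf(V)]=\sum_{i+j\le k}\frac{\omega_j}{i!}E\,D^{i+j}f(V)[(-Av)^i,(AU)^j].\tag{12}$$

By (4), the $j$th eigenvalue of $I-A$ is at most $2\sqrt\lambda$ when $\gamma_j\ge\sqrt\lambda$. Over the other indices, $\sum(\gamma_j+y_j^2)\le C\lambda^c$ by (G1) and (G2). Hence

$$\|(I-A)v\|^2+E\|(I-A)U\|^2\le C\lambda^c.$$

The derivatives of $f$, the norm $\|v\|$ and the moments of $\|U\|$ are bounded. So replacing $A$ by $I$ in (12) costs at most $C\lambda^c$.

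Taylor's formula at $V$ gives, for each $j\le k$,

$$\Big|\sum_{i\le k-j}\frac1{i!}D^{i+j}f(V)[(-v)^i,U^j]-D^jf(x+U)[U^j]\Big|\le L\|v\|^{b-j}\|U\|^j.$$

Finally, the function $F(s)=Ef(x+sU)$ is even and satisfies

$$F(0)=f(x),\qquad F^{(j)}(1)=E\,D^jf(x+U)[U^j],\qquad[F]_b\le L\,E\|U\|^b.$$

Inequality (3) completes the proof. ∎

**Proof of Lemma 5.** An even smooth function is a smooth function of the square of its argument (Whitney), so $f$ is smooth. By Banach's theorem [22], the norm of a symmetric multilinear form on a Hilbert space equals its supremum on the diagonal of the unit sphere. It thus suffices to bound $\partial_e^lf(u)$ for unit vectors $e$.

Work in a plane containing $u$ and $e$. By symmetry and continuity, we may take $u=(r,0)$ and $e=(p,q)$ with $r,p>0$. The operator

$$\mathcal DF(r)=F'(r)/r=\int_0^1F''(sr)\,ds$$

preserves even smooth functions. At $(r,0)$, the odd derivatives of $f$ in the second variable vanish, and $\partial_2^{2j}f=\frac{(2j)!}{2^jj!}\mathcal D^jF(r)$. Therefore

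$$\partial_e^lf(u)=\sum_{j\le l/2}\binom l{2j}\frac{(2j)!}{2^jj!}\,p^{l-2j}q^{2j}\,(\mathcal D^jF)^{(l-2j)}(r).$$

The integral formula gives $\sup|(\mathcal DF)^{(i)}|\le\sup|F^{(i+2)}|/(i+1)$. Iterating it, we obtain

$$|\partial_e^lf(u)|\le\sup|F^{(l)}|\cdot p^l\sum_{j\le l/2}\binom{l/2}j(q^2/p^2)^j.$$

The sum is the Taylor polynomial of degree $\lfloor l/2\rfloor$ of $(1+z)^{l/2}$, evaluated at $z=q^2/p^2$. The next derivative of this function is nonnegative on $[0,\infty)$. So the sum is at most $(1+q^2/p^2)^{l/2}=p^{-l}$, which proves the first claim.

For the second, we use Korneichuk's method of intermediate approximation [23]. Suppose that $[F]_b\le1$. Put $g=F^{(k)}$, $\delta=\|u-u'\|>0$, $M=\alpha\delta^{\alpha-1}$ and $M'=(1-\alpha)\delta^\alpha$. Since $s^\alpha\le Ms+M'$ for $s\ge0$, the function

$$s\mapsto\inf_{s'}\{g(s')+M|s-s'|\}+M'/2$$

is $M$-Lipschitz and lies within $M'/2$ of $g$. After symmetrization and mollification, we obtain a smooth $g_1$ with the parity of $g$, with $|g_1'|\le M$ and $|g-g_1|\le M'/2+\varepsilon$. Let $F_1$ be an even function with $F_1^{(k)}=g_1$. Apply the first claim to $F_1$ with $l=k+1$ and to $F-F_1$ with $l=k$. This gives

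$$\|D^kf(u)-D^kf(u')\|\le M\delta+M'+2\varepsilon=\delta^\alpha+2\varepsilon.$$

Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.** (i) By symmetrization, mollification and rescaling, there is an even smooth $F$, supported in $[-1,1]$, with $[F]_b\le1$ and $F(0)$ as close to $\kappa_b$ as we wish. Suppose that $h\to0$ and $\Phi_z(h)\le1/n$. Put

$$f(u)=Lh^bF(\|u-z\|/h).$$

By Lemma 5, $\pm f\in\mathcal C(b,L)$ for large $n$. The Kullback–Leibler divergence between the two sample laws is at most $Cn\Phi_z(h)h^{2b}\to0$, so their total variation distance tends to zero. At any point $x$, every estimate is at distance at least $|f(x)|$ from one of the values $\pm f(x)$. Hence

$$\max_{m=\pm f}P\big(|\check m(x)-m(x)|\ge|f(x)|\big)\ge\tfrac12-o(1).\tag{13}$$

For $h=(1-\varepsilon)\rho_n$, some $z\in S$ has $\Phi_z(h)<1/n$. Taking $x=z$ proves (i).

(ii) Let $\rho_n(z)=\inf\{h:\Phi_z(h)\ge1/n\}$, so that $\rho_n=\sup_{x\in S}\rho_n(x)$. Put

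$$V_z(t)=-2t\ln(nZ_z(t))=V_\mu(t)+tQ_z(t).$$

By (7), $\rho_n(z)^2\ge V_z(t)$ for all $z$ and $t$.

Conversely, let $x\in S\cup\{\mu\}$. By Lemma 2, Gaussian concentration and continuity, there is $t_x\asymp(\ln n)^{-1-2a}$ at which $E\|v+U\|+3\sqrt{t_x}=\rho_n(x)$. The shell $\rho_n(x)-6\sqrt{t_x}<\|u-x\|<\rho_n(x)$ has probability at least $1/2$ under $\nu_{x,t_x}$ and at most $1/n$ under $P_X$. Thus $(\rho_n(x)-6\sqrt{t_x})^2\le V_x(t_x)+2t_x\ln2$, and so

$$\rho_n(x)^2=V_x(t_x)+o(\rho_n^2)\tag{14}$$

uniformly in $x$.

Since (G3) fails, for infinitely many $J$ there is $x_J\in S$ with $\sum_{j\ge J}y_j^2\ge cJ^{-2a}$. Take $n=\lceil e^J\rceil$. Then $\gamma_j\le Ct_\mu$ for $j\ge J$, so $t_\mu Q_{x_J}(t_\mu)\ge c\rho_n^2$. By (14),

$$\rho_n^2\ge V_{x_J}(t_\mu)\ge\rho_n(\mu)^2+c\rho_n^2.$$

Now choose $x\in S$ with $\rho_n(x)=(1-o(1))\rho_n$. Using (14) again,

$$t_xQ_x(t_x)=V_x(t_x)-V_\mu(t_x)\ge c\rho_n^2.$$

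By (6), the indices $j<\delta\ln n$ contribute at most $C\delta\rho_n^2$ to the left side. Fix $\delta$ so small that the other indices contribute at least half of it. Put

$$z=x+\varepsilon\sum_{j\ge\delta\ln n}\langle x-\mu,e_j\rangle e_j.$$

Then $\|z-x\|\le C\varepsilon\rho_n$ by (G2), and $V_z(t_x)\ge V_x(t_x)+c\varepsilon\rho_n^2$. For large $n$ in our subsequence, it follows that $\rho_n(z)>h:=(1+c\varepsilon)\rho_n$, with $c,C$ independent of $\varepsilon\in(0,1)$.

Take $F$ as in (i), with $F(0)\ge\kappa_b-\varepsilon^2$. As $F$ is even, we have $F(s)\ge F(0)-C|s|^{\min(b,2)}$, with $C$ depending only on $b$. Therefore

$$f(x)\ge L\rho_n^b(1+c\varepsilon)^b\big(\kappa_b-C\varepsilon^{\min(b,2)}\big).$$

Since $b>1$, the factor multiplying $L\rho_n^b$ exceeds $\kappa_b$ for a small fixed $\varepsilon$. Inequality (13) completes the proof. ∎
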